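# Sharp state error estimates for control constrained Neumann boundary control problems on graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear-quadratic Neumann boundary control problem with box constraints and a square integrable desired state is posed on a polygon. It is discretized by linear finite elements on meshes graded towards the corners, with piecewise constant or variationally discretized controls. The known order of convergence of the state in $L^2(\Omega)$ is $3/2$, whereas unconstrained problems reach the order $2$. We prove the order $3(1+\kappa)/(2+\kappa)$, $0\le\kappa<1$, if the part of the boundary on which the scaled adjoint state is within $t$ of a control bound has measure $O(t^\kappa)$. If the scaled adjoint state does not equal a bound at a corner, there is a converse: this order holds for all desired states that define the same optimization problem only if the measure condition is satisfied. In the same sense, the order $2$ holds only if the scaled adjoint state never meets a bound, and nondegenerate switching costs exactly a factor $|\ln h|^{1/2}$. In the worst case, the orders below $2$ cannot be improved by any method that uses only elementwise moments of fixed degree of the desired state.

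**Keywords:** Neumann boundary control, control constraints, a priori error estimates, lower bounds, measure condition, graded meshes

## 1 Introduction

We study how accurately finite elements approximate the optimal state of the problem

$$
\min_{u\in U_{ad}} J(u):=\frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Gamma)}^2,\qquad U_{ad}:=\{u\in L^2(\Gamma): a\le u\le b\}, \tag{1.1}
$$

in which $y=Su$ solves, in the weak sense,

$$
-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma. \tag{1.2}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded polygonal Lipschitz domain with boundary $\Gamma$, corners $x^{(j)}$, interior angles $\omega_j\ne\pi$ and open sides $\Gamma_j$, $j=1,\dots,m$. We put $\lambda_j:=\pi/\omega_j$. The data are $\nu>0$, real numbers $a<b$, and $y_d\in L^2(\Omega)$.

Two discretizations are considered, both with linear elements for the state. The fully discrete approach uses piecewise constant controls, followed by the postprocessing of Meyer and Rösch [13]. The variational approach of Hinze [10] leaves the control undiscretized. Apel, Pfefferer and Rösch [1] analyzed both on meshes with grading parameters $\mu_j<\lambda_j$ and obtained the order $3/2$ for the control. For the fully discrete approach they also proved

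$$
\|\bar y-\bar y_h\|_{L^2(\Omega)}\le ch^{3/2}, \tag{1.3}
$$

under a structural assumption on the optimal control [1, Assumption 3.2 and Theorem 3.3].

For the control, $3/2$ is the natural limit, because the trace of the adjoint state has in general no more than $3/2$ derivatives. For the state there is no such obstruction, since it can be interpolated with order $2$. Indeed, Pfefferer and Vexler [15] proved the order $2$ for the state in unconstrained problems on convex polyhedra, with $y_d\in L^2(\Omega)$ and even with piecewise constant controls. They point out that this result, unlike their estimates for the control, depends on the absence of bounds.

We determine how far (1.3) can be improved when bounds are present. Let $\bar p$ be the optimal adjoint state and $w:=-\bar p/\nu$, so that the optimal control is the pointwise projection of $w|_\Gamma$ onto $[a,b]$. On $\Gamma$ we define

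$$
d:=\min(|w-a|,|w-b|),\qquad Z:=\{d=0\},\qquad M(t):=\operatorname{meas}\{d\le t\}.
$$

The points of $Z$ are called *threshold points*. For $\kappa\in[0,1]$ we consider the condition

$$
M(t)\le Kt^\kappa\quad\text{for some }K\text{ and all }t>0, \tag{M$_\kappa$}
$$

which is always true for $\kappa=0$, and the exponent

$$
\sigma=\sigma(\kappa):=\frac{3(1+\kappa)}{2+\kappa}\in\Big[\frac32,2\Big].
$$

Under $(M_\kappa)$ the state error is $O(h^\sigma)$ for $\kappa<1$ and $O(h^2|\ln h|^{1/2})$ for $\kappa=1$. The case $\kappa=0$ removes the structural assumption from the estimates of [1] for $y_d\in L^2(\Omega)$.

Our main result is the converse. Adding to $y_d$ a function orthogonal to all states changes $J$ only by a constant. Suppose that no corner is a threshold point. Then the order $\sigma(\kappa)<2$ holds for all these equivalent desired states *if and only if* $(M_\kappa)$ holds, and the order $2$ holds for all of them if and only if $Z$ is empty. Examples show that (1.3) is sharp even when the optimal control is constant, and that one point of quadratic contact between $w$ and a bound leads to the order $9/5$.

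The mechanism is as follows. The boundary error of the adjoint state has size $h^{3/2}$, but it oscillates, and its smooth averages have size $h^2$. Without bounds, the state responds only to such averages. Near a threshold point the projection cuts off half of each oscillation, and what remains has a nonzero mean.

We mention some further related work. Mateos and Rösch [12] treated (1.1) on quasi-uniform meshes. For Hölder continuous $y_d$ and stronger grading, the rate $h^2|\ln h|^{3/2}$ was reached in [2]; see [11] for semilinear equations and [3, 4] for polyhedra. Measure conditions of the type $(M_\kappa)$ are familiar from bang-bang problems [8, 19]. Their necessity for convergence rates of the Tikhonov regularization is studied in [17, 18]. Here $\nu$ is fixed and the rate is that of the discretization.

Several of our tools are borrowed. The splitting (4.7) is the one used for margin conditions in classification [5]. Decompositions into nodal intervals were used by Bourdaud and Meyer [7] to study truncation in Sobolev spaces. Edge bubbles come from a posteriori error analysis [16], and indistinguishable data from information-based complexity [14]. The use of Baire's theorem is the classical one from the uniform boundedness principle.

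Section 2 contains the regularity results and an analysis of $(M_\kappa)$. The discretization and the main results are stated in Section 3. After the finite element preparations of Section 4, the upper bounds are proved in Section 5 and the converse in Section 6. Section 7 gives the examples and some closing remarks.

The letter $c$ stands for positive constants that do not depend on $h$ but may depend on the data. We write $s\sim t$ if $s\le ct$ and $t\le cs$.

## 2 Regularity, optimality conditions and the measure condition

Let $B(y,v):=\int_\Omega(\nabla y\cdot\nabla v+yv)$. The operators $S$ and $P$ are defined by
$$
B(Su,v)=(u,v)_{L^2(\Gamma)},\qquad B(Pf,v)=(f,v)_{L^2(\Omega)}\qquad\forall v\in H^1(\Omega).
$$
Thus $(Su,f)_{L^2(\Omega)}=(u,Pf)_{L^2(\Gamma)}$. We abbreviate $\|g\|_{1/2}:=\sum_j\|g\|_{H^{1/2}(\Gamma_j)}$. Let $(r_j,\varphi_j)$ be polar coordinates at $x^{(j)}$ with $0<\varphi_j<\omega_j$, and let $\xi_j$ be smooth radial cut-off functions at the corners. The following result is classical, see [9, Section 4.4].

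**Lemma 2.1.** *Let $f\in L^2(\Omega)$, $\|g\|_{1/2}<\infty$ and $z=Pf+Sg$. Then*
$$
z=z_R+\sum_{\omega_j>\pi}k_j\xi_jr_j^{\lambda_j}\cos(\lambda_j\varphi_j),\qquad \|z_R\|_{H^2(\Omega)}+\sum_j|k_j|\le c\big(\|f\|_{L^2(\Omega)}+\|g\|_{1/2}\big).
$$
*Since $\lambda_j>1/2$, the same bound holds for $\|z\|_{H^1(\Gamma)}$.*

We also need a local estimate. Suppose that $D_{2R}:=\Omega\cap\{|x-x_0|<2R\}$ is a half disc, and that $\partial_nv=0$ weakly on its diameter. Even reflection and interior $W^{2,4}$ regularity give

$$
\|v\|_{C^1(\bar D_R)}\le c\big(\|\Delta v\|_{L^4(D_{2R})}+\|v\|_{H^1(D_{2R})}\big). \tag{2.1}
$$

Put $\Pi(s):=\max(a,\min(b,s))$. Problem (1.1) has a unique solution $\bar u$, and by [1, Theorem 2.5] it is characterized by

$$
\bar y=S\bar u,\qquad \bar p=P(\bar y-y_d),\qquad w=-\bar p/\nu,\qquad \bar u=\Pi(w)\text{ on }\Gamma. \tag{2.2}
$$

In particular $w|_\Gamma$ and $\bar u$ belong to $H^1(\Gamma)$.

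There are closed segments $\Sigma_j\subset\bar\Gamma_j$ such that $w\in H^{3/2}(\Sigma_j)$ and $Z\cap\Gamma_j$ lies in the interior of $\Sigma_j$. Indeed, $\Sigma_j$ may extend up to any corner at which $w$ has no singular term. At any other corner $x^{(i)}$, the embedding $H^2(\Omega)\subset C^{0,\alpha}(\bar\Omega)$, $\lambda_i<\alpha<1$, gives
$$
w=w(x^{(i)})\pm k_ir_i^{\lambda_i}+o(r_i^{\lambda_i})\quad\text{on }\Gamma,\qquad k_i\neq0.
$$
So a punctured neighborhood of this corner contains no threshold point.

If no corner lies in $Z$, we fix $t_0\in(0,(b-a)/4)$ such that the compact set $\{d\le t_0\}$ is contained in the interiors of the $\Sigma_j$.

For a segment $I$ in some $\Sigma_j$, parametrized by arc length, let
$$
\varepsilon(I)^2:=\int_I\int_I\frac{|w'(s)-w'(t)|^2}{|s-t|^2}\,ds\,dt .
$$
Every family of nonoverlapping segments of this kind satisfies

$$
\sum_I\varepsilon(I)^2\le c. \tag{2.3}
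$$

**Lemma 2.2.** *Let $I=(0,\ell)$ be such a segment, and let $l$ be the affine function that agrees with $w$ at its end points. Then*
$$
|w(s)-l(s)|\le\varepsilon(I)\,s\sqrt{\ln(\ell/s)}\le\varepsilon(I)\,\ell,\qquad 0<s<\ell.
$$

*Proof.* The function $q(s):=(w(s)-w(0))/s$ has the derivative $q'(s)=s^{-2}\int_0^s(w'(s)-w'(t))\,dt$. The Cauchy–Schwarz inequality gives $\int_0^\ell s|q'(s)|^2ds\le\varepsilon(I)^2$. A second application gives $|q(s)-q(\ell)|\le\varepsilon(I)\sqrt{\ln(\ell/s)}$. Finally, $w(s)-l(s)=s(q(s)-q(\ell))$. □

The components $I_i$ of $\bigcup_j\Gamma_j\setminus Z$ are called *gaps*, and $\ell_i$ denotes their lengths. A gap is *regular* if neither end point is a corner and $w$ has the same value at both. Since $w$ is uniformly continuous, all but finitely many gaps are regular. A regular gap lies in some $\Sigma_j$, and with $\varepsilon_i:=\varepsilon(I_i)$ Lemma 2.2 yields

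$$
d\le\varepsilon_i\ell_i\quad\text{on }I_i. \tag{2.4}
$$

We introduce
$$
L(h):=\sum_i\ln(1+\ell_i/h),\qquad \theta:=\frac{2(1-\kappa)}{2+\kappa},
$$
and note that

$$
\sigma=2-\frac\theta2,\qquad 1+\frac\theta2=\frac3{2+\kappa},\qquad 1-\theta=\frac{3\kappa}{2+\kappa}. \tag{2.5}
$$

**Lemma 2.3.** *Assume $(M_\kappa)$ and let $0<h\le1/2$. If $\kappa<1$, then $L(h)\le ch^{-\theta}$. If $\kappa=1$, then $Z$ is finite, $L(h)\le c|\ln h|$, and $w-w(x_0)$ changes sign at every threshold point $x_0$ that is not a corner.*

*Proof.* Let $\kappa<1$ and consider the regular gaps with $\ell_i\le s$. By (2.4), those with $\varepsilon_i\ell_i\le t$ have total length at most $M(t)$. Each of the others satisfies $\ell_i\le\varepsilon_i^2s^3/t^2$. We choose $t=s^{3/(2+\kappa)}$, use (2.3), and add the finitely many irregular gaps. This gives
$$
\sum_{\ell_i\le s}\ell_i\le cs^{1-\theta}.
$$
Hence the gaps with $\ell_i\le h$ contribute at most $ch^{-\theta}$ to $L(h)$. For $k\ge1$ there are at most $c(2^kh)^{-\theta}$ gaps with $2^{k-1}h<\ell_i\le2^kh$, and each contributes at most $ck$. The sum over $k$ converges because $\theta>0$.

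Let $\kappa=1$. For a regular gap, $\ell_i\le M(\varepsilon_i\ell_i)\le K\varepsilon_i\ell_i$. By (2.3) there are only finitely many gaps. Since $\operatorname{meas}Z=0$, the set $Z$ is finite, and the bound for $L(h)$ follows.

Finally, let $x_0=0$ be a threshold point on a side, and suppose that $v:=\pm(w-w(0))\ge0$ on $I=(-s,s)$ for all small $s$. The affine interpolant $l$ of $v$ on $I$ is nonnegative, and $l(0)\le2s\varepsilon(I)$ by Lemma 2.2. Thus $l\le4s\varepsilon(I)$ and $d\le v\le6s\varepsilon(I)$ on $I$. Condition $(M_1)$ gives $2s\le6Ks\varepsilon(I)$. This is impossible, since $\varepsilon(I)\to0$ as $s\to0$. □

For the converse we need to detect a failure of $(M_\kappa)$ on whole segments. We call a pair $(\ell,n)\in(0,\infty)\times\mathbb N$ *flat* if $\Gamma$ contains $n$ disjoint open segments of length $\ell$ on which $d\le\ell/\sqrt n$.

**Lemma 2.4.** *Let $0<\kappa\le1$, and let no corner lie in $Z$. Suppose that there are $K_0,\ell_0>0$ such that $n\le K_0\ell^{-\theta}$ for all flat pairs with $\ell\le\ell_0$. Then $(M_\kappa)$ holds.*

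*Proof.* We may assume $\ell_0\le t_0$. For $\ell\le\ell_0$ put $n:=\lfloor K_0\ell^{-\theta}\rfloor+1\sim\ell^{-\theta}$ and $t:=\ell/\sqrt n$. The pair $(\ell,n)$ is not flat.

*Step 1: there are at most $cn$ gaps on which $d$ attains the value $t$.* First let $\theta>0$, and consider the regular gaps with $\ell\le\ell_i<2\ell$. By (2.4), fewer than $n$ of them have $\varepsilon_i\le1/(2\sqrt n)$. By (2.3), there are at most $cn$ others. We apply this to the lengths $2^k\ell\le\ell_0$ and sum over $k$. It follows that at most $cn$ gaps have length at least $\ell$.

If $\theta=0$, then $n$ is fixed. A regular gap with $\ell_i\le\ell_0$ and $\varepsilon_i\le n^{-3/2}$ would make $(\ell_i/n,n)$ flat. By (2.3) the number of gaps is therefore finite, and the same conclusion holds.

In both cases, a regular gap shorter than $\ell$ on which $d$ attains $t$ has $\varepsilon_i\ge n^{-1/2}$. There are at most $cn$ of these.

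*Step 2: the measure of $\{d\le t/2\}$.* Consider the components $I$ of $\{d<t\}$ that meet $\{d\le t/2\}$. They are segments in the $\Sigma_j$, with $d=t$ at both ends. There are three kinds.

- Those of length at least $\ell$ have total length at most $2n\ell$, because $(\ell,n)$ is not flat.
- If $I$ is shorter than $\ell$ and $w$ has the same value at both ends, then $t/2\le\varepsilon(I)\ell$ by Lemma 2.2. By (2.3) there are at most $cn$ such components.
- Every remaining $I$ contains a threshold point. The last one in $I$ is the initial point of a gap on which $d$ attains $t$. By Step 1 there are at most $cn$ such components.

Hence $M(t/2)\le cn\ell\le c\ell^{1-\theta}$ for all $\ell\le\ell_0$. Since $t\sim\ell^{1+\theta/2}$ and $M$ is monotone and bounded, (2.5) gives $(M_\kappa)$. □

## 3 Discretization and main results

The mesh parameter $h$ runs through a sequence $\frac12\ge h_1>h_2>\dots\to0$ with bounded quotients $h_k/h_{k+1}$. The triangulations $\mathcal T_h$ are conforming and shape regular. With $h_T:=\operatorname{diam}T$, $r_{T,j}:=\operatorname{dist}(T,x^{(j)})$ and fixed radii $R_j>0$, we require as in [1]

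$$
h_T\sim\begin{cases}h^{1/\mu_j}&\text{if }r_{T,j}=0,\\ h\,r_{T,j}^{1-\mu_j}&\text{if }0<r_{T,j}\le R_j,\\ h&\text{if }r_{T,j}>R_j\text{ for all }j,\end{cases}\qquad 0<\mu_j\le1,\quad\mu_j<\lambda_j. \tag{3.1}
$$

All results, including the lower bounds, hold for every such family. In the proofs we may assume that $h$ is small.

Let $V_h$ be the space of continuous piecewise linear functions and $R_h:H^1(\Omega)\to V_h$ the Ritz projection with respect to $B$. Put $S_h:=R_hS$ and $P_h:=R_hP$.

In the fully discrete approach, $\Lambda_h$ denotes the $L^2(\Gamma)$-projection onto the functions that are constant on each boundary edge. In the variational approach, $\Lambda_h$ is the identity. In both cases $\bar u_h$ solves
$$
\min_{u\in U_{ad}^h}\ \frac12\|S_hu-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Gamma)}^2,\qquad U_{ad}^h:=U_{ad}\cap\Lambda_hL^2(\Gamma).
$$
The $L^2(\Gamma)$-projection onto $U_{ad}^h$ is $\Pi_hv:=\Pi(\Lambda_hv)$, and the optimality system is

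$$
\bar y_h=S_h\bar u_h,\qquad\bar p_h=P_h(\bar y_h-y_d),\qquad w_h=-\bar p_h/\nu,\qquad\bar u_h=\Pi_hw_h. \tag{3.2}
$$

The postprocessed control is $\tilde u_h:=\Pi(w_h)$. In the variational approach it equals $\bar u_h$. Every statement below applies to both approaches.

**Theorem 3.1.** *If $(M_\kappa)$ holds, then*
$$
\|\bar y-\bar y_h\|_{L^2(\Omega)}\le c\eta_h,\qquad\eta_h:=\begin{cases}h^{\sigma(\kappa)}&\text{for }0\le\kappa<1,\\ h^2|\ln h|^{1/2}&\text{for }\kappa=1.\end{cases}
$$
*If $Z=\emptyset$, then $\|\bar y-\bar y_h\|_{L^2(\Omega)}\le ch^2$.*

**Corollary 3.2.** *For every $y_d\in L^2(\Omega)$, without any structural assumption,*
$$
\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar p-\bar p_h\|_{L^2(\Gamma)}+\|\bar u-\tilde u_h\|_{L^2(\Gamma)}\le ch^{3/2}.
$$

Both are proved in Section 5. For the lower bounds we introduce the closed subspace
$$
N:=\{f\in L^2(\Omega):(f,Su)_{L^2(\Omega)}=0\ \ \forall u\in L^2(\Gamma)\}=\{f\in L^2(\Omega):Pf=0\text{ on }\Gamma\}.
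$$
Replacing $y_d$ by $y_d+f$ with $f\in N$ adds a constant to $J$ and adds $Pf/\nu$ to $w$. It leaves $\bar u$, $\bar y$, $w|_\Gamma$, $Z$ and $M$ unchanged. We write $\mathcal E_h(f)$ for the error $\|\bar y-\bar y_h\|_{L^2(\Omega)}$ obtained with the desired state $y_d+f$.

A statement holds for *generic* $f\in N$ if it holds outside a meagre subset of $N$. It then holds on a dense set, in particular for some arbitrarily small $f$.

**Theorem 3.3.** *Let $y_d\in L^2(\Omega)$ be such that no corner lies in $Z$.*

*(i) If $0<\kappa<1$ and $(M_\kappa)$ fails, then $\limsup_{h\to0}h^{-\sigma(\kappa)}\mathcal E_h(f)=\infty$ for generic $f\in N$.*

*(ii) If $Z\ne\emptyset$, then $\limsup_{h\to0}h^{-2}\mathcal E_h(f)=\infty$ for generic $f\in N$.*

*(iii) If $Z\neq\emptyset$, $(M_1)$ holds and $0<\delta_h=o(h^2|\ln h|^{1/2})$, then $\limsup_{h\to0}\mathcal E_h(f)/\delta_h=\infty$ for generic $f\in N$.*

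The proof is given in Section 6. Part (iii) covers the usual nondegenerate situation, in which $w|_\Gamma$ is continuously differentiable with nonzero derivative near each threshold point. Theorems 3.1 and 3.3 together give the following characterization.

**Corollary 3.4.** *Let no corner lie in $Z$, and let $0\le\kappa<1$. Then*
$$
\begin{aligned}
\mathcal E_h(f)&=O(h^{\sigma(\kappa)})\ \text{ for every }f\in N&&\iff\quad (M_\kappa)\text{ holds},\\
\mathcal E_h(f)&=O(h^{2})\ \text{ for every }f\in N&&\iff\quad Z=\emptyset.
\end{aligned}
$$

The last theorem, proved in Section 7, shows that every order in $[3/2,2)$ occurs and that the loss is not specific to linear elements.

**Theorem 3.5.** *Let $0\le\kappa<1$.*

*(i) There is a desired state for which $\bar u\equiv b$, $(M_\kappa)$ holds, and the following is true. Whenever $0<\delta_h=o(h^{\sigma(\kappa)})$, we have $\limsup_{h\to0}\mathcal E_h(f)/\delta_h=\infty$ for generic $f\in N$. For $\kappa>0$ the set $Z$ is a single point.*

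*(ii) Let $k\in\mathbb N_0$. There are $c,K>0$ such that for every small $h$ there exist desired states $y_d^0,y_d^1$ with the following properties. Both have $L^2(\Omega)$-norm at most $K$, both problems satisfy $(M_\kappa)$ with the constant $K$, and*
$$
\int_T(y_d^0-y_d^1)\,q=0\quad\text{for all }T\in\mathcal T_h\text{ and all polynomials }q\text{ of degree at most }k.
$$
*Nevertheless, the exact optimal states satisfy $\|\bar y^0-\bar y^1\|_{L^2(\Omega)}\ge ch^{\sigma(\kappa)}$.*

A method that uses the desired state only through these moments returns the same result for $y_d^0$ and $y_d^1$. Its error is therefore at least $\frac c2h^{\sigma(\kappa)}$ for one of them. This applies to finite elements of any fixed degree on $\mathcal T_h$, followed by any postprocessing of the discrete solution.

## 4 Auxiliary finite element results

**Lemma 4.1.** *Let $z=Pf+Sg$ with $\|f\|_{L^2(\Omega)}+\|g\|_{1/2}\le1$, and let $e=z-R_hz$. Then*

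$$
\|e\|_{L^2(\Omega)}+h^{1/2}\|e\|_{L^2(\Gamma)}+h\|e\|_{H^1(\Omega)}\le ch^2, \tag{4.1}
$$

$$
|(e,\tilde g)_{L^2(\Gamma)}|\le ch^2\|\tilde g\|_{1/2}. \tag{4.2}
$$

*Proof.* The bound $\|e\|_{H^1(\Omega)}\le ch$ follows from Lemma 2.1, Céa's lemma and the interpolation estimates on the meshes (3.1); see [6] and [1, Lemma 4.1]. For $\tilde z=P\tilde f+S\tilde g$, Galerkin orthogonality gives
$$
(e,\tilde f)_{L^2(\Omega)}+(e,\tilde g)_{L^2(\Gamma)}=B(e,\tilde z-R_h\tilde z).
$$
This proves (4.2) and the bound in $L^2(\Omega)$. The remaining bound follows from $\|e\|_{L^2(\Gamma)}^2\le c\|e\|_{L^2(\Omega)}\|e\|_{H^1(\Omega)}$. □

The next lemma reduces the state error to a quantity on the boundary. We denote by $\|\cdot\|_{-1}$ the norm of the dual space of $H^1(\Gamma)$.

**Lemma 4.2.** *The function $\rho_h:=\Pi(w)-\Pi_hR_hw$ satisfies $\|\rho_h\|_{L^2(\Gamma)}\le ch$ and*

$$
c\,\Big|\int_\Gamma\rho_h\Big|\le\|\bar y-\bar y_h\|_{L^2(\Omega)}\le c\big(h^2+\|\rho_h\|_{-1}\big). \tag{4.3}
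$$

*Proof.* We have $\|\rho_h\|_{L^2(\Gamma)}\le\|w-\Lambda_hw\|_{L^2(\Gamma)}+\|w-R_hw\|_{L^2(\Gamma)}\le ch$. Put $\hat u_h:=\Pi_hR_hw$. By (2.2) and (3.2),

$$
w_h-R_hw=-\tfrac1\nu P_h(\bar y_h-\bar y). \tag{4.4}
$$

Hence $\|\bar u_h-\hat u_h\|_{L^2(\Gamma)}\le c\|\bar y-\bar y_h\|_{L^2(\Omega)}$. Testing both state equations with $1$ gives $\int_\Gamma(\bar u-\bar u_h)=\int_\Omega(\bar y-\bar y_h)$. Since $\rho_h=\bar u-\hat u_h$, the first inequality in (4.3) follows.

The projection $\Pi_h$ is monotone, so
$$
0\le\nu(\bar u_h-\hat u_h,w_h-R_hw)_{L^2(\Gamma)}=-(\bar y_h-S_h\hat u_h,\bar y_h-\bar y)_{L^2(\Omega)}.
$$
This implies $\|\bar y-\bar y_h\|_{L^2(\Omega)}\le\|\bar y-S_h\hat u_h\|_{L^2(\Omega)}$. Now write
$$
\bar y-S_h\hat u_h=(S-S_h)\bar u+S\rho_h-(S-S_h)\rho_h .
$$
The first term is $O(h^2)$ by (4.1). By duality and Lemma 2.1, the second is bounded by $c\|\rho_h\|_{-1}$. By duality and (4.1), the third is bounded by $ch^{3/2}\|\rho_h\|_{L^2(\Gamma)}\le ch^{5/2}$. □

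Let $\chi$ be the characteristic function of $\{x\in\Gamma:a<w(x)<b\}$. Let $Z_h$ be the union of the closed boundary edges that meet $Z$.

**Lemma 4.3.** *Let $e\in L^2(\Gamma)$ and $r:=\Pi(w)-\Pi_h(w-e)-\chi e$. Then*

$$
\|\Lambda_hr\|_{L^1(\Gamma\setminus Z_h)}\le\int_\Gamma(|e|-d)_+, \tag{4.5}
$$

$$
\|\Lambda_hr\|_{L^1(Z_h)}\le2\int_{Z_h}(d+|e|). \tag{4.6}
$$

*If $(M_\kappa)$ holds and $\|e\|_{L^2(\Gamma)}\le ch^{3/2}$, then the right-hand side of (4.5) is at most $ch^{\sigma(\kappa)}$.*

*Proof.* Let $G$ be a boundary edge that does not meet $Z$. Then $w(G)$ lies in the interior of one interval $W$ among $(-\infty,a]$, $[a,b]$ and $[b,\infty)$. On $W$, the function $\Pi$ agrees with an affine function $l$ of slope $\chi|_G$, and $|l(s)-\Pi(s)|\le\operatorname{dist}(s,W)$ for all real $s$. On $G$ we have $\Lambda_hr=(l-\Pi)(\Lambda_h(w-e))$. By Jensen's inequality and $[w-d,w+d]\subset W$,
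$$
\int_G|\Lambda_hr|\le\int_G\operatorname{dist}(w-e,W)\le\int_G(|e|-d)_+ .
$$
This proves (4.5).

Now let $G$ contain a point with $w=b$; the bound $a$ is treated in the same way. For small $h$ we have $d=|w-b|$ on $G$, and so $|r|\le d+|\Lambda_h(w-e-b)|+|e|$. Since $\Lambda_h$ is a contraction in $L^1(G)$, we obtain (4.6).

Finally, distinguishing $|e|\le t$ from $|e|>t$ gives

$$
\int_\Gamma(|e|-d)_+\le tM(t)+t^{-1}\|e\|_{L^2(\Gamma)}^2 . \tag{4.7}
$$

The choice $t=h^{3/(2+\kappa)}$ proves the last assertion. □

**Lemma 4.4.** *There is a function $g_h$ on $\Gamma$ with*
$$
\|\chi-g_h\|_{L^2(\Gamma)}^2\le chL(h),\qquad\|g_h\|_{1/2}^2\le c(1+L(h)).
$$

*Proof.* We identify a side with an interval and extend $\chi$ by zero to $\mathbb R$. All norms in this proof are taken on $\mathbb R$. Since $\chi$ is the characteristic function of a union of gaps,
$$
\|\chi(\cdot+s)-\chi\|_{L^2}^2\le\Theta(s):=2\sum_i\min(s,\ell_i),\qquad s>0.
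$$
Put $g_h(x):=h^{-1}\int_0^h\chi(x+s)\,ds$. Then
$$
\|\chi-g_h\|_{L^2}^2\le\Theta(h),\qquad\|g_h'\|_{L^2}^2\le h^{-2}\Theta(h),\qquad\|g_h(\cdot+s)-g_h\|_{L^2}^2\le\Theta(s).
$$
Consequently
$$
|g_h|_{H^{1/2}}^2=2\int_0^\infty\frac{\|g_h(\cdot+s)-g_h\|_{L^2}^2}{s^2}\,ds\le\frac{2\Theta(h)}h+2\int_h^\infty\frac{\Theta(s)}{s^2}\,ds .
$$
Both $\min(h,\ell)/h$ and $\int_h^\infty\min(s,\ell)s^{-2}ds$ are at most $c\ln(1+\ell/h)$. Summing over the gaps and the sides finishes the proof. □

## 5 Upper bounds and proof of Theorem 3.1

*Proof of Theorem 3.1.* Let $e:=w-R_hw$, so that $\|e\|_{L^2(\Gamma)}\le ch^{3/2}$. With $r$ from Lemma 4.3 we have $\rho_h=\chi e+r$ and $\|r\|_{L^2(\Gamma)}\le ch$. For $\psi\in H^1(\Gamma)$ we write
$$
(r,\psi)_{L^2(\Gamma)}=(\Lambda_hr,\psi)_{L^2(\Gamma)}+(r,\psi-\Lambda_h\psi)_{L^2(\Gamma)},
$$
and obtain $\|r\|_{-1}\le c\|\Lambda_hr\|_{L^1(\Gamma)}+ch^2$. Lemmas 4.2 and 4.3 therefore give

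$$
\|\bar y-\bar y_h\|_{L^2(\Omega)}\le c\Big(h^\sigma+\|\chi e\|_{-1}+\int_{Z_h}|e|+\int_{Z_h}d\Big). \tag{5.1}
$$

By Lemma 2.3 and (2.5), $h^2(1+L(h))^{1/2}\le c\eta_h$. We use this to bound the last three terms.

*The term $\|\chi e\|_{-1}$.* Multiplication by $\psi\in H^1(\Gamma)$ is bounded on $L^2(\Gamma_j)$ and on $H^1(\Gamma_j)$, hence on $H^{1/2}(\Gamma_j)$. By (4.2) and Lemma 4.4,
$$
\begin{aligned}
|(\chi e,\psi)_{L^2(\Gamma)}|&\le|(e,g_h\psi)_{L^2(\Gamma)}|+|(e,(\chi-g_h)\psi)_{L^2(\Gamma)}|\\
&\le ch^2(1+L(h))^{1/2}\|\psi\|_{H^1(\Gamma)} .
\end{aligned}
$$

*The integral of $|e|$.* Every point of $I_i\cap Z_h$ shares a boundary edge with an end point of $I_i$ that belongs to $Z$. Hence $\operatorname{meas}Z_h\le\operatorname{meas}Z+chL(h)$. For $\kappa>0$ the set $Z$ has measure zero, and for $\kappa=0$ we have $\eta_h=h^{3/2}$. In both cases
$$
\int_{Z_h}|e|\le ch^{3/2}(\operatorname{meas}Z_h)^{1/2}\le c\eta_h .
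$$

*The integral of $d$.* Only the gaps contribute. On a regular gap we apply Lemma 2.2 from both ends and use that $s^2\ln(1+\ell_i/s)$ increases with $s$. This gives
$$
\int_{I_i\cap Z_h}d\le c\,\varepsilon_ih^2\sqrt{\ln(1+\ell_i/h)} .
$$
By (2.3) and the Cauchy–Schwarz inequality, these terms add up to at most $ch^2L(h)^{1/2}$.

It remains to treat the finitely many end points of irregular gaps that lie in $Z$. Suppose that $w$ belongs to $H^{3/2}$ on the adjacent part of the gap. Then Lemma 2.2 gives $d\le cs|\ln s|^{1/2}$ at small distance $s$, and the contribution is at most $ch^2|\ln h|^{1/2}\le c\eta_h$. Otherwise the end point is a reentrant corner $x^{(j)}$. There $d\le cr_j^{\lambda_j}$, and the adjacent edge has length at most $ch^{1/\mu_j}$. The contribution is at most $ch^{(1+\lambda_j)/\mu_j}\le ch^2$, because $\mu_j<\lambda_j<1$.

This proves the first assertion. If $Z=\emptyset$, then $(M_1)$ holds, $Z_h$ is empty, and $\chi$ is constant on each side. Thus (4.2) gives $\|\chi e\|_{-1}\le ch^2$, and the second assertion follows from (5.1). □

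*Proof of Corollary 3.2.* The estimate for the state is Theorem 3.1 with $\kappa=0$. By (4.4) and (4.1),
$$
\|\bar u-\tilde u_h\|_{L^2(\Gamma)}\le\|w-w_h\|_{L^2(\Gamma)}\le\|w-R_hw\|_{L^2(\Gamma)}+c\|\bar y-\bar y_h\|_{L^2(\Omega)}\le ch^{3/2}.
$$
Since $\bar p-\bar p_h=-\nu(w-w_h)$, the proof is complete. □

## 6 Lower bounds and proof of Theorem 3.3

We perturb $w$ by functions $\phi\in C_c^\infty(\Omega)$. They vanish on $\Gamma$, but their Ritz projections need not. For $\gamma>0$ define
$$
\operatorname{osc}_h(\gamma):=\sup\Big\{\Big|\int_\Gamma\big(\Pi_h(R_hw+R_h\phi)-\Pi_hR_hw\big)\Big|:\ \phi\in C_c^\infty(\Omega),\ \|\phi\|_{H^2(\Omega)}\le\gamma\Big\}.
$$

**Lemma 6.1.** *Let $\delta_h>0$, and suppose that $\{f\in N:\mathcal E_h(f)=O(\delta_h)\}$ is not meagre in $N$. Then, after $y_d$ is replaced by $y_d+f_0$ with a suitable $f_0\in N$, there is $\gamma>0$ with $\operatorname{osc}_h(\gamma)\le c\delta_h$ for all $h$.*

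*Proof.* The functionals
$$
F_h(f):=\int_\Gamma\big(\bar u-\Pi_hR_h(w+Pf/\nu)\big)
$$
are continuous on $N$. By Lemma 4.2, the set in question is covered by the closed sets $\{f\in N:|F_h(f)|\le k\delta_h\text{ for all }h\}$, $k\in\mathbb N$. One of these must contain a ball, and we take $f_0$ to be its center. For $\phi\in C_c^\infty(\Omega)$, the function $f_\phi:=\nu(\phi-\Delta\phi)$ satisfies $Pf_\phi/\nu=\phi$ and so belongs to $N$. If $\|\phi\|_{H^2(\Omega)}$ is small enough, then $|F_h(f_0+f_\phi)-F_h(f_0)|\le2k\delta_h$. □

Next we construct perturbations with prescribed Ritz projections. For an interior edge $E$ and $v_h\in V_h$, let $[v_h]_E$ be the sum of the outer normal derivatives of $v_h$ on $E$ from the two adjacent triangles. For a boundary edge $G$, let $\Gamma_G$ be the union of $G$ and its two neighboring boundary edges.

**Lemma 6.2.** *Let $\mathcal K\subset\bar\Omega$ be a compact set that contains no corner, and let $h$ be small.*

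*(i) For every interior edge $E$ that meets $\mathcal K$ there is $\phi_E\in C_c^\infty(\Omega)$, supported in the two adjacent triangles, with*
$$
\|\phi_E\|_{H^2(\Omega)}\le ch^{-1},\qquad B(\phi_E,v_h)=h[v_h]_E\quad\forall v_h\in V_h .
$$

*(ii) For every boundary edge $G\subset\mathcal K$ there is $\phi_G\in C_c^\infty(\Omega)$, supported in the triangles that touch $G$, with $\|\phi_G\|_{H^2(\Omega)}\le ch^{-1}$. Its Ritz projection $v_G:=R_h\phi_G$ satisfies*
$$
v_G=0\text{ on }\Gamma\setminus\Gamma_G,\qquad|v_G|\le c,\qquad\int_\Gamma v_G=0,\qquad\|\Lambda_hv_G\|_{L^1(\Gamma)}\ge ch .
$$

*Proof.* All triangles involved have diameter $\sim h$. Let $\beta_T\in C_c^\infty(\operatorname{int}T)$ be the affine image of a fixed nonnegative, nonzero bump function on the reference triangle. For bounded $v$, let $C_Tv$ be the product of $\beta_T$ with the unique affine function for which $v-C_Tv$ is $L^2(T)$-orthogonal to all affine functions. By scaling, and because $\nabla v_h$ is constant on $T$,

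$$
\|C_Tv\|_{H^2(\Omega)}\le ch^{-1}\|v\|_{L^\infty(T)},\qquad B(C_Tv,v_h)=(v,v_h)_{L^2(T)}. \tag{6.1}
$$

(i) Take a scaled bump function $\psi$ with $\int_E\psi=h$, supported in a disc of radius $\sim h$ around the midpoint of $E$. By shape regularity, the disc can be chosen in the interior of the union of the two adjacent triangles $T$ and $T'$. Integration by parts gives $B(\psi,v_h)=h[v_h]_E+(\psi,v_h)_{L^2(\Omega)}$. By (6.1), $\phi_E:=\psi-C_T\psi-C_{T'}\psi$ has the required properties.

(ii) Let $v_1,v_2$ be the nodal basis functions of the end points of $G$, and put
$$
v_G:=\frac{h\,v_1}{\int_\Gamma v_1}-\frac{h\,v_2}{\int_\Gamma v_2}.
$$
The first three properties of $v_G$ are clear. The fourth holds because the integral of $v_G$ over one neighbor of $G$ is at least $ch$.

For small $h$ the set $\Gamma_G$ lies in one side, with constant normal $\mathbf n$. Hence $\int_\Omega\nabla v_G=\mathbf n\int_\Gamma v_G=0$. If $T_G$ is the triangle that contains $G$, then
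$$
\int_\Omega\nabla v_G\cdot\nabla v_h=\sum_T\Big(\int_T\nabla v_G\Big)\cdot\big(\nabla v_h|_T-\nabla v_h|_{T_G}\big).
$$
Each triangle in the support of $v_G$ is reached from $T_G$ by crossing a bounded number of interior edges $E$ that start at an end point of $G$. Across $E$, the gradient of $v_h$ changes by $[v_h]_E$ times a unit normal. Since $|\int_T\nabla v_G|\le ch$, the sum equals $\sum_E\alpha_Eh[v_h]_E$, with boundedly many coefficients $|\alpha_E|\le c$ that do not depend on $v_h$. By (i) and (6.1), the function
$$
\phi_G:=\sum_E\alpha_E\phi_E+\sum_TC_Tv_G
$$
satisfies $B(\phi_G,v_h)=B(v_G,v_h)$ for all $v_h\in V_h$. Thus $R_h\phi_G=v_G$. □

The following lemma measures the mean that the projection creates from these oscillations.

**Lemma 6.3.** *Let no corner lie in $Z$, and let $\gamma>0$. There are $n_0,\ell_0,c>0$ such that for every flat pair $(\ell,n)$ with $\ell\le\ell_0$ and $n\ge n_0$ there is a mesh parameter $h\sim\ell$ with*
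$$
\operatorname{osc}_h(\gamma)\ge c\sqrt n\,h^2 .
$$

*Proof.* Let $c_0h$ be an upper bound for the lengths of the boundary edges. Choose the largest mesh parameter with $5c_0h\le\ell$. Since the quotients $h_k/h_{k+1}$ are bounded, $h\sim\ell$. Put $t:=\ell/\sqrt n$ and take $\ell_0\le t_0$.

Each of the $n$ segments contains a set $\Gamma_G$. These sets are disjoint and lie in $\mathcal K:=\{d\le t_0\}$. On each of them $|w-b_G|\le t$ for some $b_G\in\{a,b\}$. By (4.1), the function $s_h:=\Lambda_hR_hw$ satisfies
$$
\sum_G\int_{\Gamma_G}|s_h-b_G|\le n\ell t+(n\ell)^{1/2}\|w-R_hw\|_{L^2(\Gamma)}\le c\,nht .
$$
Hence at least $n/4$ of the edges have the same $b_G$ and satisfy

$$
\int_{\Gamma_G}|s_h-b_G|\le c_1ht. \tag{6.2}
$$

Assume $b_G=b$. In the other case only the sign of the integrals below changes.

Let $\tau:=At$, with a constant $A$ chosen below. If $\ell_0$ is small, then $\tau|v_G|\le b-a$. In that case $b-\Pi(b+\tau\Lambda_hv_G)$ is the negative part of $\tau\Lambda_hv_G$. Since $\Lambda_hv_G$ has mean zero,
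$$
\int_{\Gamma_G}\big(b-\Pi(b+\tau\Lambda_hv_G)\big)=\frac\tau2\|\Lambda_hv_G\|_{L^1(\Gamma)}\ge c_2Aht .
$$
We fix $A:=(1+2c_1)/c_2$. As $\Pi$ has Lipschitz constant one, (6.2) gives

$$
\int_{\Gamma_G}\big(\Pi(s_h)-\Pi(s_h+\tau\Lambda_hv_G)\big)\ge(c_2A-2c_1)ht=ht. \tag{6.3}
$$

Select $\lfloor\alpha n\rfloor$ of these edges, where $0<\alpha\le1/4$, and let $\phi$ be the sum of the corresponding functions $\tau\phi_G$. Their supports have bounded overlap, so
$$
\|\phi\|_{H^2(\Omega)}^2\le c\,\alpha n\,\tau^2h^{-2}\le c\,\alpha A^2 .
$$
Fix $\alpha$ so that the right-hand side is at most $\gamma^2$, and put $n_0:=2/\alpha$. Summing (6.3) over the selected edges gives $\operatorname{osc}_h(\gamma)\ge\frac12\alpha nht\ge c\sqrt n\,h^2$. □

At a nondegenerate threshold point the loss has a different source, namely the jump of $\chi$.

**Lemma 6.4.** *Let $Z\neq\emptyset$ contain no corner, let $(M_1)$ hold, and let $\gamma>0$. Then $\operatorname{osc}_h(\gamma)\ge ch^2|\ln h|^{1/2}$ for all small $h$.*

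*Proof. Step 1: linearization.* Let $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|_{H^2(\Omega)}\le\gamma$. By (4.1), $\|R_h\phi\|_{L^2(\Gamma)}\le ch^{3/2}$. By Lemma 2.3 the set $Z$ is finite, so $\operatorname{meas}Z_h\le ch$ and $\|R_h\phi\|_{L^1(Z_h)}\le ch^2$.

On $Z_h$ we use the Lipschitz continuity of $\Pi$. On $\Gamma\setminus Z_h$ we apply (4.5) with $e=w-R_hw$ and with $e=w-R_hw-R_h\phi$, and subtract. With $z_h:=S_h\chi$ we obtain, uniformly in $\phi$,

$$
\int_\Gamma\big(\Pi_h(R_hw+R_h\phi)-\Pi_hR_hw\big)=\int_\Gamma\chi R_h\phi+O(h^2)=B(\phi,z_h)+O(h^2). \tag{6.4}
$$

By Lemma 2.3, $\chi$ jumps at each threshold point. We choose one of them as the origin. We then choose coordinates and $R>0$ such that $D_{2R}$ is the upper half disc and, on its diameter, $\chi=1$ for $x_1<0$ and $\chi=0$ for $x_1>0$. Put
$$
X_h^2:=\sum_E[z_h]_E^2,
$$
where the sum runs over the interior edges that meet $\bar D_R$.

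*Step 2: $X_h\ge c|\ln h|^{1/2}$.* Let $z:=S\chi$, $\zeta:=x_1+ix_2$ and $z_0:=\frac1\pi\operatorname{Re}(\zeta\log\zeta-\zeta)$. The function $z_0$ is harmonic, with $\partial_1z_0=\frac1\pi\ln|x|$ and $-\partial_2z_0=\frac1\pi\arg\zeta$. So $\partial_nz_0=\chi$ on the diameter. Since $\Delta(z-z_0)=z\in L^4(D_{2R})$, estimate (2.1) gives
$$
\partial_1z=\tfrac1\pi\ln|x|+O(1)\quad\text{in }D_R .
$$
Put $r_0:=h^{1/3}$. By (4.1), Lemma 4.4 and Lemma 2.3,
$$
\|z-z_h\|_{H^1(\Omega)}\le ch\|g_h\|_{1/2}+c\|\chi-g_h\|_{L^2(\Gamma)}\le cr_0 .
$$

Let $\xi$ be smooth with $0\le\xi\le1$, $\xi=1$ on $[0,R/2]$ and $\xi=0$ on $[R,\infty)$. The Lipschitz vector field
$$
\mathbf q(x):=\xi(|x|)\,\frac{x}{\max(|x|,r_0)^2}
$$
is tangential on $\Gamma$. Its divergence is $2r_0^{-2}$ for $|x|<r_0$ and $\xi'(|x|)/|x|$ elsewhere. In particular $\|\operatorname{div}\mathbf q\|_{L^2(\Omega)}\le c/r_0$. Therefore
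$$
\int_\Omega\partial_1z_h\operatorname{div}\mathbf q=\int_\Omega\partial_1z\operatorname{div}\mathbf q+O(1)=\ln r_0+O(1).
$$
On the other hand, elementwise integration by parts and $h\le r_0$ give
$$
\begin{aligned}
\Big|\int_\Omega\partial_1z_h\operatorname{div}\mathbf q\Big|&\le\sum_E|[z_h]_E|\int_E|\mathbf q|\\
&\le cX_h\Big(\int_{D_{2R}}\frac{dx}{\max(|x|,r_0)^2}\Big)^{1/2}\le cX_h|\ln r_0|^{1/2}.
\end{aligned}
$$
Comparing the two relations proves the claim.

*Step 3: the perturbation.* With the functions of Lemma 6.2(i), put
$$
\phi:=\alpha hX_h^{-1}\sum_E[z_h]_E\,\phi_E .
$$
By bounded overlap, $\|\phi\|_{H^2(\Omega)}\le c\alpha\le\gamma$ for a suitable fixed $\alpha>0$. Moreover $B(\phi,z_h)=\alpha h^2X_h$. The assertion follows from (6.4) and Step 2. □

*Proof of Theorem 3.3.* Suppose that one of the assertions is false. Then Lemma 6.1 applies, with $\delta_h=h^{\sigma(\kappa)}$ in case (i), with $\delta_h=h^2=h^{\sigma(1)}$ in case (ii), and with the given $\delta_h$ in case (iii). The change of $y_d$ made there does not affect $w|_\Gamma$. So we may assume that $\operatorname{osc}_h(\gamma)\le c\delta_h$.

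In case (iii) this contradicts Lemma 6.4.

In cases (i) and (ii), Lemma 6.3 shows that every flat pair with $\ell\le\ell_0$ satisfies $n<n_0$ or $\sqrt n\,\ell^2\le c\ell^\sigma$. By (2.5), this means $n\le K_0\ell^{-\theta}$ for some $K_0$. In case (i), Lemma 2.4 gives $(M_\kappa)$, contrary to the hypothesis. In case (ii) it gives $(M_1)$, and then Lemma 6.4 contradicts $\operatorname{osc}_h(\gamma)\le ch^2$. □

## 7 Examples and concluding remarks

By (2.2), every $w\in H^2(\Omega)$ with $\partial_nw=0$ is the scaled adjoint state of problem (1.1) with

$$
y_d:=S\Pi(w)+\nu(w-\Delta w). \tag{7.1}
$$

Place the origin in the interior of a side. Choose coordinates and $R\le1$ such that $D_{2R}$ is the upper half disc, and let $\xi$ be the cut-off function from the proof of Lemma 6.4. For $0\le\kappa<1$ define

$$
w_\kappa(x):=b+\xi(|x|)\,|x|^{1/\kappa}+1-\xi(|x|), \tag{7.2}
$$

where $|x|^{1/\kappa}$ is read as $0$ for $\kappa=0$. Since $\kappa<1$, we have $w_\kappa\in H^2(\Omega)$. The function is radial and constant outside $D_R$, so $\partial_nw_\kappa=0$. The corresponding problem has $\bar u\equiv b$, satisfies $(M_\kappa)$, and has no corner in $Z$. For $\kappa>0$ we have $Z=\{0\}$.

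*Proof of Theorem 3.5.* (i) Take $w=w_\kappa$. For small $\ell$ let $n:=\lfloor\frac R2\ell^{-\theta}\rfloor$. On the segment $(0,n\ell)\times\{0\}$ we have $d\le\ell^{1+\theta/2}\le\ell/\sqrt n$ by (2.5). Hence $(\ell,n)$ is flat, and $n\to\infty$ as $\ell\to0$. For every desired state $y_d+f_0$ with $f_0\in N$ and every $\gamma>0$, Lemma 6.3 gives $\operatorname{osc}_h(\gamma)\ge ch^\sigma$ for arbitrarily small $h$. The assertion follows from Lemma 6.1.

(ii) The data now depend on $h$, but the constants below do not.

*Construction.* Put $A:=h^{3/(2+\kappa)}$ and $w^0:=w_\kappa+A$. Define $y_d^0$ from $w^0$ by (7.1). Then $\bar u^0\equiv b$, and $(M_\kappa)$ holds with the same constant as for $w_\kappa$.

Consider the boundary edges $G$ contained in $[RA^\kappa/4,RA^\kappa/2]\times\{0\}$. Their number is $\sim A^\kappa/h=h^{-\theta}\to\infty$. On each of them $A\le w^0-b\le2A$. Let $(x_G,0)$ be the midpoint of $G$, and put $\tau_G:=w^0(x_G,0)-b$.

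Choose $\psi\in C_c^\infty(-1,1)$ such that its moments up to order $k$ vanish, $\max\psi>3$, and $1-\psi$ has only simple zeros. By Sard's theorem, a suitable multiple of the $(k+1)$st derivative of a bump function will do. Choose also $\tilde\psi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Define
$$
\phi(x):=\sum_G\tau_G\,\psi\Big(\frac{x_1-x_G}{\alpha h}\Big)\,\tilde\psi\Big(\frac{x_2}{\alpha h}\Big),\qquad y_d^1:=y_d^0-\nu(\phi-\Delta\phi).
$$
Here $\alpha>0$ is fixed so small that, within $\bar\Omega$, the term belonging to $G$ is supported in the triangle at $G$ and away from its other two edges. Then $\partial_n\phi=0$ and
$$
\|\phi\|_{H^2(\Omega)}^2\le cA^{2+\kappa}h^{-3}=c,\qquad\|\phi\|_{L^2(\Gamma)}^2\le cA^{2+\kappa}=ch^3 .
$$
So both desired states are bounded in $L^2(\Omega)$. Integrating first with respect to $x_1$ shows that their moments up to degree $k$ agree on every triangle.

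*Distance of the states.* The scaled adjoint state of the second problem is
$$
w^1=w^0-\phi-v,\qquad v:=\tfrac1\nu P(\bar y^1-\bar y^0).
$$
At boundary points where $\psi\ge3$ we have $w^0-\phi\le b-A$. These points form a set of measure at least $cA^\kappa$. Hence, for $A\le b-a$,
$$
cA^{1+\kappa}\le\int_\Gamma\big(b-\Pi(w^0-\phi)\big)\le\int_\Gamma(\bar u^0-\bar u^1)+\|v\|_{L^1(\Gamma)}\le c\|\bar y^0-\bar y^1\|_{L^2(\Omega)} .
$$
The last step uses $\int_\Gamma(\bar u^0-\bar u^1)=\int_\Omega(\bar y^0-\bar y^1)$. Since $A^{1+\kappa}=h^\sigma$, this is the asserted lower bound.

*The measure condition for $w^1$.* Only $\kappa>0$ needs a proof. We have $(\bar u^1-\bar u^0,v)_{L^2(\Gamma)}=\frac1\nu\|\bar y^1-\bar y^0\|_{L^2(\Omega)}^2\ge0$. The projection formula therefore gives
$$
\|\bar u^1-\bar u^0\|_{L^2(\Gamma)}^2\le(\bar u^1-\bar u^0,w^1-w^0)_{L^2(\Gamma)}\le\|\bar u^1-\bar u^0\|_{L^2(\Gamma)}\|\phi\|_{L^2(\Gamma)} .
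$$
Thus $\|\bar y^1-\bar y^0\|_{H^1(\Omega)}\le ch^{3/2}$. By Lemma 2.1 and (2.1),
$$
\|v\|_{L^\infty(\Gamma)}+\|v\|_{C^1(\bar D_R)}\le ch^{3/2}=o(A).
$$
In particular $|w^1-w_\kappa|\le cA$ on $\Gamma$, and the bound nearest to $w^1$ is always $b$. For $t\ge A/2$, the estimate $M(t)\le ct^\kappa$ for $w^1$ follows from the one for $w_\kappa$.

Let $t<A/2$. Then $\{|w^1-b|\le t\}$ is contained in the boundary intervals $|x_1-x_G|\le\alpha h$. On such an interval use the variable $s=(x_1-x_G)/(\alpha h)$. The function $(w^0-b)/\tau_G$ equals $1$ at $s=0$, and its derivative is $O(h/A^\kappa)=o(1)$. Hence $(w^1-b)/\tau_G$ converges to $1-\psi$ in $C^1[-1,1]$, uniformly in $G$. The zeros of $1-\psi$ are simple, so each interval contributes at most $cht/A$ to $M(t)$. Altogether $M(t)\le cA^{\kappa-1}t\le ct^\kappa$. □

In the examples (7.2) the optimal control is constant, so Assumption 3.2 of [1] holds with an empty exceptional set. The case $\kappa=0$ shows that (1.3) cannot be improved under the hypotheses of [1], however strongly the meshes are graded towards the corners. The case $\kappa=1/2$ is a single quadratic contact, with the exact order $9/5$.

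Strict complementarity almost everywhere does not help either. Replace $|x|^{1/\kappa}$ in (7.2) by $e^{-1/|x|}$. Then $Z$ is one point, but $(M_\kappa)$ fails for every $\kappa>0$. Theorem 3.3(i), applied to a sequence $\kappa\to0$, shows that no order above $3/2$ holds for generic $f\in N$.

We close with the scope of the lower bounds. Theorems 3.3 and 3.5(i) concern generic square integrable perturbations of the desired state, and they hold along a subsequence of meshes. They are therefore compatible with the almost second order estimates of [2] for Hölder continuous data. Threshold points at corners are covered by Theorem 3.1 but not by the converse. The mesh may be finer there, and we have not determined the corresponding necessary condition.

## References

[1] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates for Neumann boundary control problems on graded meshes. *Comput. Optim. Appl.*, 52:3–28, 2012. Cited with the numbering of Preprint SPP1253-097, 2010.

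[2] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates on the boundary with application to optimal control. *Math. Comp.*, 84:33–70, 2015.

[3] Th. Apel, J. Pfefferer, and M. Winkler. Local mesh refinement for the discretization of Neumann boundary control problems on polyhedra. *Math. Methods Appl. Sci.*, 39:1206–1232, 2016.

[4] Th. Apel, J. Pfefferer, and M. Winkler. Error estimates for the postprocessing approach applied to Neumann boundary control problems in polyhedral domains. *IMA J. Numer. Anal.*, 38:1984–2025, 2018.

[5] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

[6] I. Babuška, R. B. Kellogg, and J. Pitkäranta. Direct and inverse error estimates for finite elements with mesh refinements. *Numer. Math.*, 33:447–471, 1979.

[7] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

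[8] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

[9] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[10] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[11] K. Krumbiegel and J. Pfefferer. Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations. *Comput. Optim. Appl.*, 61:373–408, 2015.

[12] M. Mateos and A. Rösch. On saturation effects in the Neumann boundary control of elliptic optimal control problems. *Comput. Optim. Appl.*, 49:359–378, 2011.

[13] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[14] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, 1988.

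[15] J. Pfefferer and B. Vexler. Numerical analysis for Neumann optimal control problems on convex polyhedral domains. arXiv:2409.10736, 2024.

[16] R. Verfürth. *A Posteriori Error Estimation Techniques for Finite Element Methods*. Oxford University Press, 2013.

[17] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797, 2017.

[18] D. Wachsmuth and G. Wachsmuth. Necessary conditions for convergence rates of regularizations of optimal control problems. In *System Modeling and Optimization*. Springer, 2013.

[19] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.
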